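\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\e}{\emptyset}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\WF}{\mathbb{WF}}
\newcommand{\HF}{\mathbb{HF}}
\newcommand{\HH}{\mathbb{HF}^{1/2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\pr}[1]{\mathsf{#1}}

\title{Three Universal Quantifiers Express\\
Every $\Sigma_1$ Sentence of Hyperset Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set unification is an instance of the satisfiability problem for
set-theoretic formulae with one universal quantifier, and it remains
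decidable when membership may form cycles. We determine what can be said
about non-well-founded sets with three or more universal quantifiers.
In ZFC with Foundation replaced by Aczel's Anti-Foundation Axiom, every
$\Sigma_1$ sentence is effectively equivalent to a prenex
$\exists^*\forall\forall\forall$ sentence in $\in$ and $=$. Consequently,
truth of $\exists^*\forall^*$ sentences (the Bernays--Sch\"onfinkel--Ramsey
class) is $\Sigma^1_2$-complete in this theory, already with three universal
quantifiers.

We also characterize the sets of Zermelo numerals defined by
$\exists^*\forall^*$ formulae, for which eight universal quantifiers suffice.
They are the $\Sigma^1_2$ sets over all hypersets, and the recursively
enumerable sets over hypersets with finite transitive closure. The case of
two universal quantifiers is left open.
\end{abstract}

\noindent\emph{Keywords:} Computable Set Theory, Hypersets, Set Unification,
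Bisimulation.

\section{Introduction}

Two sets are equal when every object belongs to both or to neither. An
equation between set terms is therefore a universal statement, and set
unification is a special case of the decision problem for
$\exists^*\forall$ sentences. The survey of \citet{DPR06} makes this
connection. It also observes that equality of ground sets is bisimilarity of
their membership graphs, but it confines itself to well-founded sets.

If cyclic graphs are admitted, and bisimilarity is kept as the criterion of
equality, one obtains the \emph{hypersets} of \citet{Acz88}. For unification
this makes little difference, since the problem is NP-complete for hypersets
too \citep{DOP99}. This paper studies what happens when the number of
universal quantifiers grows.

\subsection{From Unification to Universal Formulae}

Logic languages with sets, such as $\{\log\}$ \citep{DOPR96}, complement
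unification with \emph{restricted universal quantifiers} $\forall y\in z$.
The logical counterpart of this extension is the class of
$\exists^*\forall^*$ sentences in $\in$ and $=$, known as the set-theoretic
Bernays--Sch\"onfinkel--Ramsey (BSR) class.

For hereditarily finite hypersets, \citet{OP95} decide the sentences with one
universal quantifier, and those whose restricted quantifiers are not nested.
\citet{OPT12} show that an $\exists\exists\forall\forall$ sentence can force a
hyperset to be infinite, and they raise the satisfiability problem for the
whole BSR class over hypersets. Behind that problem is a question about
expressive power. A universal formula has no syntactic means of saying that
each member of a set has a witness. Which existence statements can it express
nonetheless?

\subsection{Results}

The obvious upper limit is the class of $\Sigma_1$ sentences, in which
restricted quantifiers of both kinds alternate freely. We show that this limit
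is attained. All results are proved in ZFC with Foundation replaced by Aczel's
Anti-Foundation Axiom.

\begin{description}
\item[Normal form.] Every $\Sigma_1$ sentence is effectively equivalent to an
$\exists^*\forall\forall\forall$ sentence (Theorem~\ref{normal}). The
universal quantifiers can be taken restricted and unnested, apart from one
conjunct saying that a set is transitive.

\item[Complexity.] Truth of BSR sentences is $\Sigma^1_2$-complete, already
with three universal quantifiers (Theorem~\ref{degree}). The problem thus lies
beyond the arithmetical hierarchy, and beyond $\Sigma^1_1$ and $\Pi^1_1$.

\item[Definability.] A set of natural numbers, written as Zermelo numerals, is
defined by a BSR formula if and only if it is $\Sigma^1_2$
(Theorem~\ref{definable}). Over hypersets with finite transitive closure one
obtains exactly the recursively enumerable sets.
\end{description}

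The main idea is to pad the unknown sets with the solution of a finite system
of set equations. If a single witness is missing, the padding makes the
unknown sets bisimilar to parts of that solution. It is then enough to require
that they differ from it.

\subsection{Organization of the Paper}

Section~\ref{universe} fixes the universe and the formulae, and gives the upper
bounds. Section~\ref{examples} illustrates the devices used later.
Section~\ref{specs} translates first-order sentences about well-ordered
structures into specifications of graphs, and Section~\ref{collapse} translates
these into universal formulae. Section~\ref{results} derives the main theorems.
Sections~\ref{related} and~\ref{conclusions} discuss earlier work and open
problems. The longer proofs are collected in Appendix~\ref{proofs}.

\section{Hypersets and the Satisfiability Problem}\label{universe}

\subsection{A Universe of Hypersets}

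A \emph{graph} is a set of nodes with a binary relation $\to$. If $u\to v$,
then $v$ is a \emph{successor} of $u$. A \emph{decoration} is a function $d$ on
the nodes such that $d(u)=\{d(v):u\to v\}$. The Anti-Foundation Axiom (AFA)
says that every graph has exactly one decoration. We work in the theory ZFA,
obtained from ZFC by putting AFA in place of Foundation. There are no
individuals.

A set is viewed as a graph by reading $x\to y$ as $y\in x$. It is
\emph{transitive} if each of its members is a subset of it. Uniqueness of
decorations gives the following principle.
\begin{quote}
(U)\quad If $T$ is transitive and $d(x)=\{d(y):y\in x\}$ for all $x\in T$,
then $d$ is the identity on $T$.
\end{quote}
A \emph{bisimulation} is a relation on nodes such that, whenever two nodes are
related, every successor of either is related to a successor of the other. Two
nodes have the same decoration exactly when some bisimulation relates them
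\citep{Acz88}. A graph is \emph{strongly extensional} if no bisimulation
relates two distinct nodes. Up to isomorphism, the strongly extensional graphs
are the transitive sets.

We write $\V$ for the class of all sets and $\HH$ for the sets with finite
transitive closure. Their well-founded parts are $\WF$ and $\HF$. The
\emph{Zermelo numerals} are $\num0=\e$ and $\num{n+1}=\{\num n\}$.

\subsection{Universal Formulae}

\begin{definition}
A \emph{$\forall^k$-formula} is a conjunction of formulae
$$\forall y_1\in z_1\cdots\forall y_m\in z_m\;\psi\qquad(m\le k),$$
where $\psi$ is a quantifier-free formula in $\in$ and $=$, and each $z_i$ is
either free or one of $y_1,\dots,y_{i-1}$. It is \emph{unnested} if every $z_i$
is free. A \emph{solution} is an assignment of sets to the free variables that
makes it true.
\end{definition}

A flat set equation $X=\{X_1,\dots,X_m\}\cup Y_1\cup\dots\cup Y_q$ is a
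$\forall^1$-formula. Hence so is every unification problem between pure set
terms, once its subterms have been named. Inclusion and disjointness are
$\forall^1$-formulae, and nonemptiness costs one more free variable.
Transitivity is the $\forall^2$-formula
$$\pr{Trans}(T)\ \equiv\ \forall x\in T\,\forall y\in x\,(y\in T).$$

Restricting the quantifiers loses nothing.

\begin{lemma}\label{prenex}
Let $k\ge2$. Prenex $\exists^*\forall^k$ formulae, and $\forall^k$-formulae
preceded by existential quantifiers, can be effectively translated into each
other. The translations preserve equivalence both in $\V$ and in $\HH$.
\end{lemma}
The proof is in Appendix~\ref{pf-upper}.

\subsection{$\Sigma_1$ Formulae and Well-Ordered Models}\label{standard}

A \emph{$\Sigma_1$ formula} has the form $\exists\bar x\,\delta_0$, where all
quantifiers of $\delta_0$ are restricted. A \emph{$\Sigma^1_2$ formula} has the
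form $\exists X\subseteq\nat\,\forall Y\subseteq\nat\;\pi_0$, where $\pi_0$ is
arithmetical.

\begin{lemma}\label{upper}
From a $\Sigma_1$ formula $\chi(x)$ one can compute a $\Sigma^1_2$ formula
$\pi(n)$ equivalent to $\V\models\chi(\num n)$. The set
$\{n:\HH\models\chi(\num n)\}$ is recursively enumerable, uniformly in $\chi$.
\end{lemma}
The proof is in Appendix~\ref{pf-upper}. For the lower bounds we use the
following classical fact.
\begin{quote}
(F1)\quad From a $\Sigma^1_2$ formula $\pi(n)$ one can compute a $\Sigma_1$
formula $\delta(x)$ such that $\pi(n)$ is equivalent to
$\WF\models\delta(\num n)$ \citep[Chapter~25]{Jec03}. Likewise, every
recursively enumerable set has the form $\{n:\HF\models\delta(\num n)\}$ with
$\delta$ a $\Sigma_1$ formula \citep[Chapter~II]{Bar75}.
\end{quote}

In this paper a \emph{first-order sentence} has a finite vocabulary of binary
relation symbols, one of which is $<$. A structure is \emph{well-ordered} if
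$<$ strictly well-orders its domain. Let $\theta_0$ say that $\in$ is
extensional and that $x\in y$ implies $x<y$. By the Mostowski collapse, a
well-ordered model of $\theta_0$ is isomorphic to a transitive set in $\WF$.
Conversely, any such set has a well-order that respects rank. A $\Sigma_1$
sentence holds in $\WF$ exactly when it holds in some transitive set of $\WF$.
We obtain a second fact.
\begin{quote}
(F2)\quad A $\Sigma_1$ sentence $\delta$ holds in $\WF$ (in $\HF$) if and only
if $\theta_0\wedge\delta$ has a well-ordered model (a finite well-ordered
model).
\end{quote}

\section{Examples}\label{examples}

Each of the following universal conditions has a consequence that is not
universal.

\begin{description}
\item[A new member.] If $\beta\subseteq y\subseteq\beta\cup N$ and
$y\ne\beta$, then $y$ has a member in $N$. This uses only extensionality. It
gives nothing further once $y$ contains some other member of $N$.

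\item[Avoiding a collapse.] Let $\Omega=\{\Omega\}$. If $T$ is transitive and
has a member different from $\Omega$, then $\e\in T$. Otherwise the constant
map with value $\Omega$ would contradict~(U). This argument works however many
members the elements of $T$ have.

\item[Well-orders.] A transitive set that is strictly linearly ordered by
$\in$ is an ordinal, although Foundation is not available. We need this in the
following form.
\end{description}

\begin{lemma}\label{order}
Suppose that $\in$ is a strict linear order on $W$, and that $x\setminus W$ is
the same set for all $x\in W$. Then $\in$ well-orders $W$.
\end{lemma}
\begin{proof}
Let $J$ consist of the elements at which an infinite descending sequence in $W$
starts. If $J\ne\e$, then $J$ is infinite. Every $x\in J$ has a member in $J$.
By linearity it contains all of $W\setminus J$, so $x\setminus J$ does not
depend on $x\in J$. The union of $J\times J$ with equality is therefore a
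bisimulation, and $J$ has at most one element. Hence $J=\e$.
\end{proof}

\section{Graph Specifications}\label{specs}

This section introduces an intermediate language. Besides three universal
quantifiers, it has a simple kind of existential requirement and one
well-order. No property of hypersets is used here.

\subsection{Language and Semantics}

\begin{definition}
A \emph{specification} $\Gamma$ consists of:
\begin{itemize}
\item a finite set of \emph{sorts}, including two distinct sorts $O$ and $I$;
\item a list of \emph{demands} $(\sigma_e,D_e)$ for $0\le e<r$, where
$\sigma_e\ne O$ is a sort and $D_e$ is a set of sorts;
\item a quantifier-free formula $\psi(x,y,z)$ in $\to$, $=$, and unary
predicates for the sorts.
\end{itemize}
A \emph{model} of $\Gamma$ is a graph, each of whose nodes has exactly one
sort, such that:
\begin{enumerate}
\item[(G1)] $\psi$ holds for all triples of nodes;
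\item[(G2)] there are nodes of sort $O$ and of sort $I$;
\item[(G3)] for each $e<r$, every node of sort $\sigma_e$ has a successor whose
sort is in $D_e$;
\item[(G4)] successors of $O$-nodes are $O$-nodes, and the relation $u<v$
defined by $v\to u$ strictly well-orders the $O$-nodes.
\end{enumerate}
\end{definition}

\subsection{From Sentences to Programs}

We pass through logic programs with the greatest fixed point semantics. A
\emph{program} has finitely many predicates, among them a nullary predicate
$\pr{Start}$. Each predicate $Q$ has one clause $Q(\bar x)\Leftarrow F_Q$. The
body $F_Q$ has its free variables among $\bar x$, and it is built with
$\wedge$, $\vee$, $\exists$ from \emph{calls} $Q'(\bar y)$ and \emph{tests}
$$x=y,\qquad x<y,\qquad R_j(x,y),\qquad\neg R_j(x,y)\qquad(0\le j\le m).$$
The program \emph{succeeds} on a structure for $<,R_0,\dots,R_m$ if its
predicates can be interpreted so that $\pr{Start}$ holds and every $Q(\bar x)$
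implies $F_Q$.

Call such a structure \emph{suitable} if it is well-ordered and $R_0$ is the
graph of a partial function. Throughout, ``countable'' includes ``finite''.

\begin{lemma}\label{program}
From a first-order sentence $\theta$ in $<,R_1,\dots,R_m$ one can compute a
program $\Pi$ such that:
\begin{enumerate}
\item[(a)] every suitable structure on which $\Pi$ succeeds has a substructure
satisfying $\theta$;
\item[(b)] every countable well-ordered model of $\theta$ has a suitable
expansion on which $\Pi$ succeeds.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{pf-spec}. The relation $R_0$ enumerates the
domain, and a universal quantifier becomes an endless loop along it. An
existential witness is checked by a backward loop, which must stop because it
also descends in the well-order.

\subsection{From Programs to Specifications}

\begin{lemma}\label{graph}
From a program $\Pi$ one can compute a specification $\Gamma$ such that:
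\begin{enumerate}
\item[(a)] every model $G$ of $\Gamma$ determines a suitable structure $\M(G)$
on which $\Pi$ succeeds, whose ordered domain is the set of $O$-nodes of $G$;
\item[(b)] every countable suitable structure on which $\Pi$ succeeds is
$\M(G)$ for a countable model $G$ of $\Gamma$, and $G$ can be taken finite if
the structure is finite.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{pf-spec}. Ground goals become nodes, linked to
their arguments through intermediate nodes, so that each step of a derivation
can be checked on triples.

\section{Universal Formulae for Specifications}\label{collapse}

Fix a specification $\Gamma$ with $r$ demands. We now express all of
(G1)--(G4) by a $\forall^3$-formula.

\subsection{The Background System}

Let $E=\{0,\dots,r\}$, a set of von Neumann ordinals. The indices $e<r$ stand
for the demands, and the index $r$ will serve to keep nodes apart. Call a
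family $U$ of subsets of $E$ \emph{defective} if it has a member different
from $E$. Consider the finite system
\begin{equation}\label{background}
\begin{array}{rcll}
\alpha_s&=&\cA\cup\cH\cup\{\beta_e:e\in s\}\qquad&(s\subseteq E),\\[2pt]
\beta_e&=&\cA\cup\{e\}&(e\in E),\\[2pt]
\eta_U&=&\{\alpha_s:s\in U\}&(U\text{ defective}),\\[2pt]
e&=&\{0,\dots,e-1\}&(e\in E).
\end{array}
\end{equation}
Here $\cA$ abbreviates the set of all the $\alpha_s$, and $\cH$ the set of all
the $\eta_U$. This is a hyperset unification problem, and by AFA it has exactly
one solution. The set
$$K=E\cup\cA\cup\cH\cup\{\beta_e:e\in E\}$$
is finite and transitive.

One may think of $\alpha_s$ as a node that meets only the requirements in $s$,
and of $\eta_U$ as a set of nodes in which some requirement is not met. The
family $\{E\}$, in which nothing is missing, has no $\eta_U$.

\subsection{The Formula}

The free variables of $\Phi_\Gamma$ include the unknowns of
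(\ref{background}), a variable $N_\sigma$ for each sort, a variable $B_e$ for
each $e\in E$, and variables $N$, $h$, $T$. The formula states the following.
\begin{enumerate}
\item[(C1)] The equations (\ref{background}) hold.
\item[(C2)] $N$ is the disjoint union of the $N_\sigma$, the sets $N_O$ and
$N_I$ are nonempty, and $h=N\setminus N_O$.
\item[(C3)] $T$ is transitive and is the disjoint union of
$K,\{h\},N,B_0,\dots,B_r$.
\item[(C4)] Every $x\in N$ satisfies
$\cA\cup\cH\subseteq x\subseteq\cA\cup\cH\cup\{h\}\cup N\cup B_0\cup\dots\cup B_r$.
\item[(C5)] Every $y\in B_e$ satisfies
$\beta_e\subseteq y\subseteq\beta_e\cup N$.
\item[(C6)] Every $x\in N_O$ satisfies $x\setminus N_O=\cA\cup\cH\cup\{h\}$,
and $\in$ is a strict linear order on $N_O$.
\item[(C7)] For $e<r$: if $x\in N_{\sigma_e}$, $y\in x\cap B_e$ and
$z\in y\cap N$, then $z\in x$ and $z\in\bigcup_{\tau\in D_e}N_\tau$.
\item[(C8)] $\psi(x,y,z)$ holds for all $x,y,z\in N$, where $u\to v$ is read as
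$v\in u$ and the sort $\sigma$ as $N_\sigma$.
\end{enumerate}
The sets $K$, $\cA$ and $\cH$ are explicit finite lists of variables, so each
condition is a $\forall^3$-formula. By (C3), a quantifier over the members of
an element of $T$ can be replaced by a quantifier over $T$. Thus $\Phi_\Gamma$
can be written as the conjunction of $\pr{Trans}(T)$ with an unnested
$\forall^3$-formula.

\subsection{Soundness and Completeness}

\begin{lemma}[soundness]\label{sound}
In every solution of $\Phi_\Gamma$, each $x\in h$ has a member in each $B_e$,
and each $y\in B_e$ has a member in $N$. Moreover, the membership graph on $N$,
sorted by the $N_\sigma$, is a model of $\Gamma$.
\end{lemma}
\begin{proof}
For $x\in N$ put $s(x)=\{e\in E:x\cap B_e\ne\e\}$, and let
$U=\{s(x):x\in h\}$. Suppose that $U$ is defective. By (C3) we may define $d$
on $T$ by
$$d(k)=k\ \ (k\in K),\qquad d(h)=\eta_U,\qquad
d(x)=\alpha_{s(x)}\ \ (x\in N),\qquad d(y)=\beta_e\ \ (y\in B_e).$$
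We check that $d(w)=\{d(z):z\in w\}$ for every $w\in T$.
\begin{itemize}
\item For $w\in K$ this holds because $K$ is transitive.
\item For $w=h$ the right-hand side is $\{\alpha_{s(x)}:x\in h\}=\eta_U$.
\item Let $w\in B_e$. By (C5), $w$ consists of the members of $\beta_e$, which
$d$ fixes, and of some elements of $N$, which $d$ maps into
$\cA\subseteq\beta_e$. The right-hand side is $\beta_e$.
\item Let $w\in N$. By (C4), $w$ contains $\cA\cup\cH$, whose elements $d$
fixes. Its members in $N\cup\{h\}$ are mapped into $\cA\cup\cH$. Its other
members are mapped onto $\{\beta_e:e\in s(w)\}$. The right-hand side is
$\alpha_{s(w)}$.
\end{itemize}
By (U) we get $h=\eta_U\in K$, contrary to (C3). Hence $s(x)=E$ for all
$x\in h$.

If $y\in B_e$, then $y\ne\beta_e$ by (C3), so $y$ has a member in $N$ by (C5).
A node of sort $\sigma_e\ne O$ lies in $h$, so (C7) now gives (G3). Condition
(G4) follows from (C6) and Lemma~\ref{order}. Finally, (G1) is (C8), and (G2)
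is part of (C2).
\end{proof}

\begin{lemma}[completeness]\label{complete}
Every countable model $G$ of $\Gamma$ is isomorphic to the sorted graph on $N$
in some solution of $\Phi_\Gamma$. In this solution each $x\in h$ has exactly
one member in each $B_e$. If $G$ is finite, the solution lies in $\HH$.
\end{lemma}
The proof is in Appendix~\ref{pf-complete}. One must show that the padded graph
is strongly extensional when no witness is missing. In that case $h$ differs
from every other node. The difference passes to the $O$-nodes, which contain
$h$, and from them to all remaining nodes along a chain coded in $B_r$.

\subsection{Discussion}

The padding hides the edges inside $N$: each element of $N$ already contains
every value that $d$ can give to an element of $N$. For this reason those edges
may form an arbitrary graph. For the same reason a missing edge inside $N$
could not be detected, and so each demand is routed through a set $B_e$. The
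first step of this route exists to avoid a collapse, and the second exists by
extensionality. These are the first two devices of Section~\ref{examples}.

The system (\ref{background}) has size doubly exponential in $r$. Only
computability of the translation is needed below.

\section{The Satisfiability Problem and its Complexity}\label{results}

\subsection{Sentences}

\begin{theorem}\label{main}
From a first-order sentence $\theta$ one can compute a $\forall^3$-formula
$\Phi_\theta$, unnested except for one conjunct $\pr{Trans}(T)$, such that ZFA
proves:
\begin{enumerate}
\item[(a)] $\Phi_\theta$ has a solution if and only if $\theta$ has a
well-ordered model;
\item[(b)] $\Phi_\theta$ has a solution in $\HH$ if and only if $\theta$ has a
finite well-ordered model.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute $\Pi$ by Lemma~\ref{program} and $\Gamma$ by Lemma~\ref{graph}, and let
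$\Phi_\theta=\Phi_\Gamma$. Given a solution, Lemmas~\ref{sound},
\ref{graph}(a) and~\ref{program}(a) yield a model of $\theta$ whose domain is a
subset of $N_O$, well-ordered by $\in$. It is finite if the solution lies in
$\HH$.

Conversely, a well-ordered model of $\theta$ has a countable elementary
substructure, which is again well-ordered. Lemmas~\ref{program}(b),
\ref{graph}(b) and~\ref{complete} turn it into a solution, and each of them
preserves finiteness.
\end{proof}

\begin{theorem}[normal form]\label{normal}
From a $\Sigma_1$ sentence, or from a $\Sigma^1_2$ sentence, one can compute an
$\exists^*\forall\forall\forall$ sentence in $\in$ and $=$ that is provably
equivalent to it in ZFA.
\end{theorem}
\begin{proof}
By Lemma~\ref{upper}, a $\Sigma_1$ sentence is equivalent to a $\Sigma^1_2$
sentence. By (F1) and (F2), a $\Sigma^1_2$ sentence is equivalent to the
existence of a well-ordered model of some $\theta$. Take the existential
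closure of $\Phi_\theta$ and apply Lemma~\ref{prenex}.
\end{proof}

\begin{theorem}[complexity]\label{degree}
In ZFA, for each $k\ge3$, truth of $\exists^*\forall^k$ sentences is
$\Sigma^1_2$-complete over $\V$ and $\Sigma^0_1$-complete over $\HH$, under
many-one reductions. The same holds for the class of all $\exists^*\forall^*$
sentences.
\end{theorem}
\begin{proof}
Lemmas~\ref{prenex} and~\ref{upper} give the upper bounds, uniformly in the
sentence. Hardness over $\V$ follows from Theorem~\ref{normal}. Over $\HH$ it
follows from (F1), (F2) and Theorem~\ref{main}(b).
\end{proof}

The next two consequences go beyond what undecidability alone would give. The
first limits proofs of satisfiability, and the second limits representations of
solutions.

\begin{corollary}\label{independent}
There is a $\forall^3$-formula that has a solution if and only if ZFC has a
well-founded model. If there is such a model, the satisfiability of the formula
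is not provable from ZFA together with all true arithmetical sentences.
\end{corollary}
\begin{proof}
The existence of a countable well-founded model of ZFC is a $\Sigma^1_2$
sentence, so Theorem~\ref{normal} and Lemma~\ref{prenex} provide the formula.
That sentence is false in the least well-founded transitive model of ZFC.
Inside this model, the construction of \citet{Acz88} gives a model of ZFA with
an isomorphic well-founded part. There all true arithmetical sentences hold,
and the formula has no solution.
\end{proof}

\begin{corollary}\label{hyp}
There is a satisfiable $\forall^3$-formula such that, in each of its solutions,
the membership graph on the least transitive set containing the values of the
variables has no hyperarithmetical copy.
\end{corollary}
\begin{proof}
Let $\delta$ be a $\Sigma_1$ sentence saying that some admissible set contains
$\omega$, and take $\Phi_\theta$ for $\theta=\theta_0\wedge\delta$. An
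admissible set containing $\omega$ contains every recursive ordinal
\citep{Bar75}. Hence in every solution $N_O$ has order type at least
$\omega_1^{\mathrm{CK}}$. The elements of $N_O$ are the successors of one node,
so a hyperarithmetical copy of the graph would give a hyperarithmetical
well-order of that type. By Spector's theorem, every hyperarithmetical
well-order has recursive order type \citep{Sac90}.
\end{proof}

\subsection{Definable Sets of Numbers}

A formula $\chi(x)$ \emph{defines} $X\subseteq\nat$ over a universe if $X$ is
the set of those $n$ for which $\chi(\num n)$ holds in that universe.

\begin{theorem}[definability]\label{definable}
In ZFA, a set $X\subseteq\nat$ is defined over $\V$ by an $\exists^*\forall^*$
formula if and only if it is $\Sigma^1_2$. It is defined over $\HH$ by such a
formula if and only if it is recursively enumerable. In both cases eight
universal quantifiers suffice.
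\end{theorem}
The proof is in Appendix~\ref{pf-def}. The elements of $N$ cannot be given
arbitrary numerals as members, since this would prevent the collapse in
Lemma~\ref{sound}. Instead, a separate chain of sets compares the input with
the coded structure.

\subsection{Summary of Results}

Table~\ref{summary} collects the classifications obtained in this section.

\begin{table}[ht]
\centering
\begin{tabular}{r|c|c}
 & $\HH$ & $\V$\\ \hline
Truth of $\exists^*\forall^k$ sentences, $k\ge3$
 & $\Sigma^0_1$-complete & $\Sigma^1_2$-complete\\
Sets of numerals defined by $\exists^*\forall^k$ formulae, $k\ge8$
 & the $\Sigma^0_1$ sets & the $\Sigma^1_2$ sets
\end{tabular}
\caption{Complexity and expressive power of the BSR class under AFA}
\label{summary}
\end{table}

\section{Related Work}\label{related}

\begin{description}
\item[Decidable hyperset fragments.] Besides the results of \citet{OP95} and
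\citet{DOP99}, there is a tableau procedure for an unquantified hyperset
language with singletons \citep{CFN10}. The unnested class goes back, for
well-founded sets, to \citet{BFOS81}. Theorem~\ref{main}(b) shows that its
decidability over $\HH$ does not survive the addition of one transitivity
condition.

\item[Infinity and the BSR class.] \citet{PP88a,PP91} found restricted
universal formulae whose solutions must be infinite, with and without
Foundation. The device of forcing a new member by making a set differ from a
known one comes from their work. The papers closest to ours are those of
\citet{OPT10,OPT12,OPT17}. They study such formulae under AFA, where
bisimulation can force the solutions to be well-founded; Lemma~\ref{order} is
an observation of the same kind. They also reduce questions about the BSR class
of pure logic to the set-theoretic class. Theorem~\ref{main} covers all of
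first-order logic, together with a well-order.

\item[Well-founded sets.] The BSR class over the von Neumann universe is the
subject of \citet{OP10,OP12}. The first paper presents a semi-decision
procedure, and the second takes up the decision problem. Neither is used here.
By Theorem~\ref{degree}, no semi-decision procedure exists over $\V$. For
formulae that alternate restricted universal and existential quantifiers,
undecidability is due to \citet{PP88b}.

\item[Reduction classes.] Section~\ref{specs} follows the pattern of
Sur\'anyi's reduction to conjunctions of $\forall\exists$ and
$\forall\forall\forall$ sentences \citep[see][]{BGG97}. We give a direct proof
because the well-order has to be preserved, and has to occupy a part of the
graph that no edge leaves. A related phenomenon is that limited uses of
reachability make the $\exists^*\forall^*$ class of pure logic undecidable
\citep{IRRSY04}. Under AFA no operator has to be added, because inequality of
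sets is itself an inductively defined relation.
\end{description}

\section{Conclusions}\label{conclusions}

Under AFA, three universal quantifiers express every $\Sigma_1$ sentence. This
determines the expressive power of BSR sentences over hypersets and the exact
complexity of their truth problem.

Three questions remain. First, we have not settled the prefix
$\exists^*\forall\forall$, over either $\V$ or $\HH$. It is the only case
between the prefix of set unification and Theorem~\ref{degree}. Second, our
normal form concerns sentences, and Theorem~\ref{definable} concerns numerals.
We make no claim about $\Sigma_1$ formulae with arbitrary set parameters.
Third, Lemma~\ref{sound} depends on uniqueness of decorations, so our proof
does not determine the complexity under the anti-foundation axioms of Scott and
Finsler.

\appendix
\section{Proofs}\label{proofs}

\subsection{Restricted Quantifiers and Upper Bounds}\label{pf-upper}

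\begin{proof}[Proof of Lemma~\ref{prenex}]
A $\forall^k$-formula has a prenex form with $k$ universal quantifiers, because
$\forall$ distributes over $\wedge$.

Conversely, consider $\forall y_1\cdots\forall y_k\,\psi(\bar x,\bar y)$, with
$\ell$ variables in all. Let $T$ be any transitive set containing the values of
$\bar x$. Choose some of the $y_i$ to take values outside $T$, and fix values
inside $T$ for the others. No outside value is equal to, or a member of, an
inside value. A \emph{pattern} prescribes the remaining atoms that mention an
outside variable: the equalities among outside values, and which values belong
to each outside value.

We claim that every pattern consistent with the laws of equality is realized.
Let it have $t$ distinct outside values. Choose distinct ordinals
$w_1,\dots,w_t\notin T$ with more than $\ell+1$ elements each, finite if $T$ is
finite. Solve by AFA the equations
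$$b_i=\{\text{the prescribed members of }b_i\}\cup\{w_i\}\qquad(1\le i\le t).$$
Each $b_j$ has at most $\ell+1$ elements, so it differs from every $w_i$. Thus
$w_i\in b_j$ exactly when $i=j$. The $b_i$ are therefore distinct, lie outside
$T$, and realize the pattern.

It follows that $\forall\bar y\,\psi$ is equivalent to a finite conjunction,
with one conjunct for each choice of outside variables and each pattern. In
that conjunct the inside variables range over $T$. Its antecedent says that the
pattern is consistent with the equalities among inside values. Its consequent
is $\psi$, with truth values substituted for the atoms that mention outside
variables. Finally, add $\pr{Trans}(T)$ and the atoms $x_i\in T$, and quantify
$T$ existentially.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
Write $\chi(\num n)$ as a $\Sigma_1$ sentence, computable from $\chi$ and $n$.
It holds in $\V$ exactly when it holds in some transitive set, that is, in some
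strongly extensional graph. It holds in $\HH$ exactly when it holds in a finite
such graph, which gives the second claim.

For the first claim we show that the graph can be taken countable. Define
decreasing equivalence relations $\sim_\gamma$ on its nodes. The relation
$\sim_0$ is total, and intersections are taken at limits. We put
$u\sim_{\gamma+1}v$ if the successors of $u$ and of $v$ meet the same
$\sim_\gamma$-classes. The sequence stabilizes at a bisimulation, hence at
equality. For $u\ne v$ let $\rho(u,v)$ be the least $\gamma$ such that
$u\not\sim_\gamma v$. This is a successor ordinal, and so:
\begin{quote}
$(*)$\quad if $u\ne v$, one of the two nodes has a successor $u'$ such that
every successor $v'$ of the other satisfies $v'\ne u'$ and
$\rho(u',v')<\rho(u,v)$.
\end{quote}
Property $(*)$ is first-order in $\to$ and the four-place relation
$\rho(u',v')<\rho(u,v)$. It therefore passes to a countable elementary
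substructure, and so does $\chi(\num n)$. This substructure is strongly
extensional, since a pair of distinct bisimilar nodes with least $\rho$ would
contradict $(*)$.

Hence $\chi(\num n)$ is equivalent to the existence of a graph on a subset of
$\nat$ that satisfies it and on which every bisimulation is contained in
equality. This is a $\Sigma^1_2$ statement, uniformly in $\chi$ and $n$.
\end{proof}

\subsection{Correspondence between Sentences, Programs and Specifications}
\label{pf-spec}

\begin{proof}[Proof of Lemma~\ref{program}]
Put $\theta$ in negation normal form. Replace $x\ne y$ by $x<y\vee y<x$, and
$\neg(x<y)$ by $y<x\vee x=y$. All literals are now tests. Let $z$ be a new
variable. For each subformula $\varphi(\bar u)$ introduce a predicate
$Q_\varphi(z,\bar u)$. If $\varphi$ is a test, its body is $\varphi$. If
$\varphi$ is a conjunction or a disjunction, its body is the conjunction or
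disjunction of the calls for the two parts. The other clauses are
$$\begin{array}{rcl}
\pr{Start}&\Leftarrow&\exists z\,Q_\theta(z),\\[2pt]
\pr{Reach}(z,x,w)&\Leftarrow&x=z\ \vee\ \exists y\,\exists w'\,
 \bigl(R_0(y,x)\wedge w'<w\wedge\pr{Reach}(z,y,w')\bigr),\\[2pt]
Q_{\exists x\varphi}(z,\bar u)&\Leftarrow&\exists x\,\exists w\,
 \bigl(\pr{Reach}(z,x,w)\wedge Q_\varphi(z,\bar u,x)\bigr),\\[2pt]
Q_{\forall x\varphi}(z,\bar u)&\Leftarrow&\pr{All}_\varphi(z,\bar u,z),\\[2pt]
\pr{All}_\varphi(z,\bar u,x)&\Leftarrow&Q_\varphi(z,\bar u,x)\wedge
 \exists y\,\bigl(R_0(x,y)\wedge\pr{All}_\varphi(z,\bar u,y)\bigr).
\end{array}$$

(a) Fix an interpretation witnessing success, and an element $z$ with
$Q_\theta(z)$. Let $M$ be the set of elements reachable from $z$ by zero or
more $R_0$-steps. By induction on $w$ along $<$, $\pr{Reach}(z,x,w)$ implies
$x\in M$. Since $R_0$ is functional, $\pr{All}_\varphi(z,\bar u,z)$ implies
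$\pr{All}_\varphi(z,\bar u,x)$, and hence $Q_\varphi(z,\bar u,x)$, for every
$x\in M$. Induction on $\varphi$ now shows that, for $\bar u$ in $M$,
$Q_\varphi(z,\bar u)$ implies that $\varphi(\bar u)$ holds in the substructure
on $M$. In particular $\theta$ holds there.

(b) List the domain without repetition as $a_0,a_1,\dots$. Let $R_0$ map $a_i$
to $a_{i+1}$, and the last element, if there is one, to itself. Make
$\pr{Start}$ true, and make all other predicates false when $z\ne a_0$. For
$z=a_0$ interpret them as follows.
\begin{itemize}
\item $Q_\varphi(z,\bar u)$ holds when $\varphi(\bar u)$ is true.
\item $\pr{All}_\varphi(z,\bar u,x)$ holds when $\forall x\,\varphi$ is true of
$\bar u$.
\item $\pr{Reach}(z,a_i,w)$ holds when $w$ has exactly $i$ predecessors under
$<$.
\end{itemize}
Such a $w$ exists for every $a_i$, and each predicate implies its body.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{graph}]
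\emph{Normalization.} We may assume that all heads and calls have the same
argument list $x_1,\dots,x_n$, where $n\ge2m+2$, and that $R_j$ occurs only in
the atom $R_j(x_{2j+1},x_{2j+2})$. We may also assume that each body is a test
or has one of the forms
$$Q'\wedge Q'',\qquad Q'\vee Q'',\qquad\exists x_i\,Q'.$$
To achieve this, replace a call $Q'(\bar y)$, whose formal parameters are
$\bar x$, by
$$\exists\bar u\,\bigl(\bar u=\bar y\wedge
  \exists\bar x\,(\bar x=\bar u\wedge Q'(\bar x))\bigr)$$
with $\bar u$ new. Treat the tests on $R_j$ in the same way. Then name
subformulae by new predicates, and add dummy arguments. Success now means that
$\pr{Start}$ holds of some tuple. Dummy arguments do not affect success: bodies
are monotone in the calls, so these arguments can be projected away.

\emph{Sorts and demands.} The sorts are $O$, the \emph{pointer} sorts
$P_1,\dots,P_n$, and one \emph{goal} sort for each predicate, with
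$I=\pr{Start}$. There are demands $(P_i,\{O\})$ and $(Q,\{P_i\})$ for all $i$
and $Q$. Further demands depend on the body of $Q$:
$$\begin{array}{ll}
Q'\wedge Q'':&(Q,\{Q'\})\text{ and }(Q,\{Q''\}),\\
Q'\vee Q'':&(Q,\{Q',Q''\}),\\
\exists x_i\,Q':&(Q,\{Q'\}).
\end{array}$$

\emph{Universal conditions.} Below, $t$ is a goal of sort $Q$, and $o,o'$ are
$O$-nodes. Each condition involves at most three nodes, and $\psi$ is their
conjunction.
\begin{enumerate}
\item A pointer has at most one successor in $O$. Two pointers of the same sort
with a common successor in $O$ are equal. A goal has at most one successor in
each $P_i$.
\item A pointer in $P_1$ has at most one successor in $P_2$.
\item If $t\to t'$ with $t'$ a goal, and $t\to p\in P_i$, then $t'\to p$,
unless the body of $Q$ begins with $\exists x_i$.
\item Let $t\to p\in P_{2j+1}$ and $t\to p'\in P_{2j+2}$. If the body is the
positive test on $R_j$, then $p\to p'$. If it is the negative test on $R_j$,
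then $p\not\to p'$.
\item Let the body be $x_i=x_j$. If $t\to p\to o$ with $p\in P_i\cup P_j$, then
$t\to o$. Moreover, $t$ has at most one successor in $O$.
\item Let the body be $x_i<x_j$. If $t\to p\to o$, then $t\to o$ when
$p\in P_i$, and $t\not\to o$ when $p\in P_j$. Moreover, $t\to o\to o'$ implies
$t\to o'$.
\end{enumerate}

(a) In a model $G$, each pointer has exactly one successor in $O$, its
\emph{value}. Each goal has exactly one successor in each $P_i$, and so
determines a tuple $\bar a$ of values. Define $\M(G)$ on the $O$-nodes, with
the order of (G4), by
\begin{equation}\label{decode}
R_j(a,b)\iff\text{there are }p\in P_{2j+1},\ p'\in P_{2j+2}
\text{ with values }a,b\text{ and }p\to p'.
\end{equation}
By conditions 1 and 2, $R_0$ is functional. Interpret $Q$ as the set of tuples
of the goals of sort $Q$. Then $\pr{Start}$ is nonempty by (G2).

Let $t$ be a goal with tuple $\bar a$. If its body is not a test, the body
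holds of $\bar a$ by the demands and condition 3. A test on $R_j$ holds by
condition 4; for a negative test we use that a pointer is determined by its
sort and value. An equality test holds by condition 5. For a test $x_i<x_j$,
condition 6 says that the successors of $t$ in $O$ form an initial segment
containing $a_i$ but not $a_j$. Hence $a_i<a_j$. Thus $\Pi$ succeeds on
$\M(G)$.

(b) Fix an interpretation witnessing success. Take the elements $a$ of the
structure as $O$-nodes, the pairs $(i,a)$ as pointers, and the pairs
$(Q,\bar a)$ such that $Q(\bar a)$ holds as goals. Draw the edges
$$a\to b\ \text{ if }b<a,\qquad(i,a)\to a,\qquad(Q,\bar a)\to(i,a_i),$$
$$(2j+1,a)\to(2j+2,b)\ \text{ if }R_j(a,b).$$
If the body of $Q$ is not a test, add edges from $(Q,\bar a)$ to the one or two
goals chosen to justify it. If it is $x_i=x_j$, add an edge to $a_i$. If it is
$x_i<x_j$, add edges to all $a\le a_i$. These edges meet the demands and
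satisfy conditions 1--6. Conditions (G2) and (G4) hold, and (\ref{decode})
returns the given relations. The graph is countable, and it is finite if the
structure is.
\end{proof}

\subsection{Completeness of $\Phi_\Gamma$}\label{pf-complete}

\begin{proof}[Proof of Lemma~\ref{complete}]
Write $G(v)$ for the set of successors of $v$ in $G$. Let $v_0$ be an $O$-node.
List the nodes not of sort $O$, without repetition, as $v_1,v_2,\dots$. For
$i\ge1$ and $e\in E$ choose a node $f_e(v_i)$ as follows.
\begin{itemize}
\item If $e<r$ and $v_i$ has sort $\sigma_e$, it is a successor of $v_i$ whose
sort is in $D_e$.
\item If $e<r$ and $v_i$ has another sort, it is $v_0$.
\item If $e=r$, it is $v_{i-1}$.
\end{itemize}
Form a graph $G^+$. Its nodes are the unknowns of (\ref{background}), regarded
as distinct symbols, a node $h$, the nodes of $G$, and a node $b_{e,v}$ for
each $e\in E$ and each node $v$ of $G$. The unknowns have the successors listed
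in (\ref{background}). The other successor sets are
$$\begin{array}{lcl}
h&:&\{v_1,v_2,\dots\},\\[2pt]
b_{e,v}&:&\cA\cup\{e,v\},\\[2pt]
v\text{ of sort }O&:&\cA\cup\cH\cup\{h\}\cup G(v),\\[2pt]
v_i\ (i\ge1)&:&\cA\cup\cH\cup G(v_i)\cup\{b_{e,f_e(v_i)}:e\in E\}.
\end{array}$$
Let $d$ be the decoration of $G^+$, and write $u\approx u'$ when $d(u)=d(u')$.
This relation is a bisimulation. Call a node \emph{isolated} if it is
equivalent to no other node. Equivalent nodes have the same isolated
successors. We show that all nodes are isolated.

\begin{enumerate}
\item \emph{The nodes of $E$.} They are decorated by distinct ordinals. Every
other node has a path to some $\alpha_s$; for $h$ this uses (G2). Since
$\alpha_s\to\alpha_s$, the decorations of the other nodes are not well-founded.
So the nodes of $E$ are isolated.

\item \emph{Two invariant properties.} Call a node outside $E$ an
\emph{$e$-node} if it has the successor $e$. The $e$-nodes are $\beta_e$ and
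the $b_{e,v}$. Call a node \emph{full} if, for every $e\in E$, it has an
$e$-node as a successor. By step 1, both properties are invariant under
$\approx$. The nodes $v_i$ with $i\ge1$ are full, and $\alpha_s$ is full
exactly when $s=E$.

\item \emph{The node $h$.} All its successors are full. Every other node
outside $E$ has a successor $\alpha_s$ with $s\ne E$. For $\eta_U$ this holds
because $U$ is defective, and for the rest because $\alpha_\e\in\cA$. So $h$ is
isolated.

\item \emph{The $O$-nodes.} They are exactly the predecessors of $h$, so an
$O$-node is equivalent only to $O$-nodes. Suppose that $o$ is the least one
that is not isolated. Then $o\approx o'$ for some $o'>o$. Since $o'\to o$, the
node $o$ has a successor $w\approx o$. This $w$ is an $O$-node below $o$ and is
not isolated, a contradiction.

\item \emph{The nodes $v_i$ and $b_{e,v}$.} If $v$ is isolated, so is
$b_{e,v}$, which is the only node having both $e$ and $v$ as successors. If
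$b_{r,v_{i-1}}$ is isolated, so is $v_i$, which is its only predecessor. The
node $v_0$ is isolated by step 4. By induction all $v_i$ are isolated, and then
so are all $b_{e,v}$.

\item \emph{The remaining unknowns.} The node $\beta_e$ is isolated, since all
other $e$-nodes are. Every $\alpha_s$ has the full successor $\alpha_E$,
whereas $\eta_{\{\e\}}$ has no full successor. So $\eta_{\{\e\}}$ is equivalent
to no node of $\cA$. Every $\alpha_s$ has the successor $\eta_{\{\e\}}$, and
all successors of $\eta_U$ lie in $\cA$; hence $\alpha_s\not\approx\eta_U$. The
$\alpha_s$ differ from one another on the isolated nodes $\beta_e$, so they are
isolated. The $\eta_U$ then differ from one another on the $\alpha_s$.
\end{enumerate}

Thus $d$ is an isomorphism from $G^+$ onto a transitive set $T$. Assign to $h$
and to the unknowns of (\ref{background}) their decorations. Let $N$ and
$N_\sigma$ be the images of $G$ and of its sorts, and let
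$B_e=\{d(b_{e,v}):v\text{ a node of }G\}$.

Conditions (C1)--(C5) follow from the successor sets and (G2). Condition (C6)
follows from (G4), condition (C7) from the choice of $f_e$, and (C8) from (G1).
The only member of $d(v_i)$ in $B_e$ is $d(b_{e,f_e(v_i)})$. If $G$ is finite,
so is $T$.
\end{proof}

\subsection{Definable Sets of Numbers}\label{pf-def}

\begin{proof}[Proof of Theorem~\ref{definable}]
Necessity follows from Lemmas~\ref{prenex} and~\ref{upper}. For sufficiency,
let $\delta(x)$ be given for $X$ by (F1). In the recursively enumerable case,
all models below are understood to be finite and all solutions to lie in $\HH$.

\emph{The sentence.} Add binary symbols $\pr{First}$, $\pr{Next}$ and
$\pr{Last}$. Let $\theta$ be the conjunction of $\theta_0$ with the following
statements.
\begin{itemize}
\item There are elements $a,b$ such that $a$ is empty, $\delta(b)$ holds, the
singleton of $b$ exists, $\pr{First}=\{(a,a)\}$, and $\pr{Last}=\{(b,b)\}$.
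\item $\pr{Next}$ is the function sending each element to its singleton if this
exists, and to itself otherwise.
\end{itemize}
After the Mostowski collapse of a well-ordered model, $\pr{Next}^n(a)=b$ holds
exactly when $b=\num n$. Hence $n\in X$ if and only if $\theta$ has a
well-ordered model in which $\pr{Next}^n(a)=b$. This model can be taken
countable.

\emph{Reading the relations.} Take $\Phi_\theta$ from Theorem~\ref{main}. For a
symbol $R=R_j$, let $e$ be the index of the demand $(P_{2j+2},\{O\})$, and let
$\pr{Step}_R(o,y)$ abbreviate
$$\exists p\in N_{P_{2j+1}}\ \exists p'\in p\ \
\bigl(p'\in N_{P_{2j+2}}\wedge o\in p\cap N_O\wedge y\in p'\cap B_e\bigr).$$
Consider any solution of $\Phi_\theta$, and decode $R$ by (\ref{decode}). By
Lemma~\ref{sound} and (C7), a pointer $p'\in N_{P_{2j+2}}$ with value $o'$ has
a member $y\in B_e$, and every such member satisfies $y\cap N=\{o'\}$.
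Therefore
\begin{equation}\label{step}
R(o,o')\iff\text{there is }y\in T\text{ with }\pr{Step}_R(o,y)
\text{ and }y\cap N=\{o'\}.
\end{equation}

\emph{The formula.} Introduce variables $Z,C_0,C_1,c_0,c_1$. Write
$C=C_0\cup C_1$ and $c^-=c\setminus C$. Add the following conditions to
$\Phi_\theta$.
\begin{enumerate}
\item[(L1)] $Z$ is transitive, $\{x\}\in Z$, and $C$ is disjoint from
$T\cup Z$.
\item[(L2)] $c_0\in C_0$ and $c_1\in c_0\cap C$. If $c\in C_i$, then
$c\cap C\subseteq C_{1-i}$.
\item[(L3)] $c_0^-=\{x\}$. If $\pr{Step}_{\pr{First}}(o,y)$, then $c_1^-=y$.
\item[(L4)] Let $c''\in c'\in c$ be elements of $C$. If $c\in C_0$, $u\in c^-$
and $u\ne\e$, then $(c'')^-=u$. If $c\in C_1$, $o\in c$ and
$\pr{Step}_{\pr{Next}}(o,y)$, then $(c'')^-=y$.
\item[(L5)] If $\e\in c\in C_0$, $c'\in c\cap C$ and
$\pr{Step}_{\pr{Last}}(o,y)$, then $o\in c'$.
\end{enumerate}
The formulae $\pr{Step}_R$ occur only in antecedents, so all quantifiers become
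restricted and universal. The longest prefix occurs in (L4). It binds
$c,c',c'',p,p',o,y$ and one more variable for the equation. We thus obtain a
$\forall^8$-formula. It remains to show that it has a solution with $x=\num n$
exactly when $n\in X$.

\emph{Soundness.} Take a solution with $x=\num n$. The decoded structure has a
well-ordered substructure satisfying $\theta$. Let $a,b$ be its distinguished
elements, and put $o_i=\pr{Next}^i(a)$, computed in that substructure.

If $c\in C$ and $c^-\in T\cup Z$, then $c\ne c^-$ by (L1), so $c$ has a member
in $C$. The set $Z$ contains $\num0,\dots,\num{n+1}$. Using these two facts,
(L2)--(L4) and (\ref{step}), we find by induction a chain
$c_0\ni c_1\ni\dots\ni c_{2n+1}$ in $C$ such that, for $0\le i\le n$,
$$c_{2i}\in C_0,\quad c_{2i}^-=\{\num{n-i}\},\qquad
c_{2i+1}\in C_1,\quad c_{2i+1}^-\in T,\quad c_{2i+1}\cap N=\{o_i\}.$$
Now $\e\in c_{2n}$, so (L5) gives $b\in c_{2n+1}$. Hence $b=o_n$, and $n\in X$.

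\emph{Completeness.} Let $n\in X$. Take a countable well-ordered model of
$\theta$ in which $o_n=b$, where again $o_i=\pr{Next}^i(a)$. By
Lemmas~\ref{program}(b), \ref{graph}(b) and~\ref{complete}, there is a solution
of $\Phi_\theta$ that decodes to this model, and in which each pointer has
exactly one member in each $B_e$. Hence there is a unique $y_0$ with
$\pr{Step}_{\pr{First}}(a,y_0)$. Likewise there is a unique $y_{i+1}$ with
$\pr{Step}_{\pr{Next}}(o_i,y_{i+1})$. These sets satisfy $y_i\cap N=\{o_i\}$.

Put $Z=\{\num0,\dots,\num{n+1}\}$. By Cantor's theorem, some subset $c_{2n+2}$
of $T\cup Z$ is not an element of $T\cup Z$. For $i=n,\dots,0$ define
$$c_{2i+1}=y_i\cup\{c_{2i+2}\},\qquad c_{2i}=\{\num{n-i},\,c_{2i+1}\}.$$
Since $T\cup Z$ is transitive, no $c_j$ belongs to it. For $j\le2n+1$, the only
member of $c_j$ outside $T\cup Z$ is $c_{j+1}$, and $c_{2n+2}$ has no such
member. So the $c_j$ are distinct. Let $C_0$ and $C_1$ consist of those with
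even and odd index, respectively. Then (L1)--(L4) hold by construction, and
(L5) holds because $b=o_n\in y_n$. In the recursively enumerable case all these
sets lie in $\HH$.
\end{proof}

\end{document}
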